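# Lower bounds on the second order regret of concave potential algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** Gofer and Mansour asked whether concave potential algorithms can achieve the variance bound of Hazan and Kale or the deviation bound of Chiang et al. We show that they cannot, and that neither can any forecaster whose weights depend only on the time and the cumulative loss. For every compact convex decision set and every compact convex budget on the matrix $\sum_t \mathbf l_t\mathbf l_t^\top$, we find the exact minimax regret of such forecasters in the limit of a long horizon. Quadratic regularizers always come arbitrarily close to it. For $N$ experts, each with quadratic variation at most $V$, this limit is $\sqrt{(N-1)V}$, although other algorithms depend only logarithmically on $N$. With horizon $T$ and no other constraint on the losses, the minimax regret of these forecasters is $\Theta\big(\sqrt V\min\{\sqrt N,\ T^{1/4}\ln^{3/4}(e+N/\sqrt T),\ \sqrt T\}\big)$. For long horizons, giving a concave potential a data-dependent, non-increasing learning rate improves the minimax regret by at most a constant factor.

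**Keywords** Regret minimization · Online linear optimization · Regret lower bounds · Quadratic variation · Regularized Follow the Leader

## 1 Introduction

Many regret minimization algorithms remember only the sum of the losses they have seen. This is true of Regularized Follow the Leader (RFTL) with linear costs, including Randomized Weighted Majority (RWM) and lazy Online Gradient Descent (OGD). The algorithms with the best variation bounds remember more, such as sums of squared losses or the latest loss vector. Gofer and Mansour (2016, Sect. 7.1) asked whether the bounds of Hazan and Kale (2010) and Chiang et al. (2012) could be obtained instead by following the gradient of a suitable concave potential. We answer both questions negatively, and we determine the best second order guarantee that a potential can give.

Our lower bounds apply to all *cumulative forecasters*, which play $\mathbf x_t=g_t(\mathbf L_{t-1})$, where $\mathbf L_{t-1}$ is the cumulative loss. The maps $g_t$ need not be continuous or be gradients.

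Our main result is an exact formula. Let $\mathcal K$ be the decision set, and suppose that $\sum_t\mathbf l_t\mathbf l_t^\top$ is dominated by some member of a known compact convex set $\mathcal S$ of matrices. As the horizon grows, the minimax regret of cumulative forecasters converges to

$$
W(\mathcal K,\mathcal S)=\max_{\mu}\ \max_{S\in\mathcal S}\ \operatorname{tr}\big[(S^{1/2}C_\mu S^{1/2})^{1/2}\big],
$$

where $\mu$ ranges over distributions on $\mathcal K$ and $C_\mu$ is the covariance matrix of $\mu$. OGD with a fixed preconditioner comes arbitrarily close to this value. In this regime, therefore, no regularizer beats the quadratic ones, whatever the shape of $\mathcal K$. For $N$ experts, each with quadratic variation at most $V$, we get $W=\sqrt{(N-1)V}$. The lower bound uses arbitrarily small losses, on which the Prod algorithm has regret at most $2\sqrt{V\ln N}$.

The reason is that slow motion costs almost no variation. For each direction separately, the adversary can travel to a point where the weights are sensitive and spend that direction's budget there. The forecaster keeps no record of these visits, so their costs add up.

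Slow motion does cost time, and for experts we determine the effect of the horizon up to universal constants. Between the regimes $\sqrt{NV}$ and $\sqrt{TV}$ lies a third one, with regret of order $\sqrt V\,T^{1/4}\ln^{3/4}(e+N/\sqrt T)$. The lower bound tours a binary tree of experts at a speed that depends on the depth. The upper bound uses a shifted entropy.

We then consider the variance of the leading expert and the deviation between consecutive losses. With just two experts, bounding either quantity by $1$ still leaves every cumulative forecaster with $\Omega(\sqrt T)$ regret. Finally, we show that a concave potential with any data-dependent, non-increasing learning rate has worst case regret at least $W/12$ for long horizons.

### 1.1 Related work

Bounds in terms of the quadratic variation of individual experts are due to Cesa-Bianchi et al. (2007). Hazan and Kale (2010) give variance bounds, and Chiang et al. (2012) give deviation bounds. Gofer and Mansour (2016) lower bound the anytime regret of concave potential algorithms on every sequence, with constants that depend on the potential. For RWM their bound decreases with $N$. Guzmán et al. (2021) give best case lower bounds for time-varying regularizers. Our bounds concern the worst sequence within a budget and are uniform over potentials.

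The earlier separations that we know concern particular algorithms. Chiang et al. (2012, Lemma 9) show that OGD cannot match their bound. Steinhardt and Liang (2014) exhibit a gap of order $\sqrt T$ between RWM and Prod, and show that Prod is not mirror descent with a fixed regularizer. These results do not exclude other potentials. Indeed, when the decision set and the set of single-period losses are convex and symmetric, some regularizer is always nearly minimax optimal (Srebro et al. 2011; Gatmiry et al. 2024). We show that this universality fails for second order budgets. Foster et al. (2018) study the complementary question of which statistics suffice for a given regret bound.

The closest argument to ours is that of Even-Dar et al. (2008) for two-expert "difference algorithms". They separate the experts, locate a point where the weight changes quickly, and oscillate there. Lemma 3 uses this idea in many directions, and Theorem 3(i) is a fairly direct adaptation of it. Gravin et al. (2017) also combine loops and straight lines, to obtain sharp bounds for multiplicative weights.

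Preconditioning is standard (McMahan and Streeter 2010; Duchi et al. 2011), and shifted entropies appear in Buchbinder et al. (2012). The trace in the definition of $W$, and the matrices we use to evaluate it, come from the optimal coupling of random vectors with given covariances (Olkin and Pukelsheim 1982).

### 1.2 Outline

Section 2 fixes the setting, and Sect. 3 removes the dependence of a forecaster on time. Section 4 proves the exact formula. Section 5 treats experts with a finite horizon, and Sect. 6 treats variance and deviation. Section 7 covers variable learning rates and the limits of the results.

## 2 Preliminaries

### 2.1 Regret minimization

Let $\mathcal K\subset\mathbb R^N$ be non-empty, compact and convex. In round $t=1,\dots,T$, a forecaster $A$ picks $\mathbf x_t\in\mathcal K$ and then observes $\mathbf l_t\in\mathbb R^N$. With $\mathbf L_t=\mathbf l_1+\dots+\mathbf l_t$ and $\mathbf L_0=\mathbf 0$, its regret is

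$$
R_{A,T}=\sum_{t=1}^T\mathbf x_t\cdot\mathbf l_t-\min_{\mathbf u\in\mathcal K}\mathbf u\cdot\mathbf L_T .
$$

In the *best expert setting*, $\mathcal K$ is the simplex $\Delta_N$ and $N\ge2$.

A *cumulative forecaster* plays $\mathbf x_t=g_t(\mathbf L_{t-1})$ for Borel maps $g_t:\mathbb R^N\to\mathcal K$, which may be chosen knowing $T$ and all bounds on the variation. It is *stationary* if $g_t$ does not depend on $t$. It is a *concave potential algorithm* if $g_t=\nabla\Phi$ for one differentiable concave $\Phi$.

Our hard sequences for cumulative forecasters are fixed in advance. By taking means, the lower bounds also cover the expected regret of randomized forecasters for which the law of $\mathbf x_t$ depends only on $t$ and $\mathbf L_{t-1}$. We may rescale losses freely, since $g_t(\alpha\,\cdot)$ is again a cumulative forecaster.

#### 2.1.1 Notions of variation

The *covariation* of a loss sequence is $M_T=\sum_t\mathbf l_t\mathbf l_t^\top$. A *budget* is a non-empty compact convex set $\mathcal S$ of positive semi-definite matrices. A sequence is *admissible* if $M_T\preceq S$ for some $S\in\mathcal S$. Bounding the trace of $M_T$ bounds the Euclidean quadratic variation. Bounding its diagonal bounds

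$$
Q^\infty_T=\max_i\sum_{t=1}^T l_{i,t}^2 .
$$

Prod has regret at most $(\ln N)/\eta+\eta Q^\infty_T$ whenever $\eta|l_{i,t}|\le1/2$ for all $i,t$ (Cesa-Bianchi et al. 2007). Given $Q_T^\infty\le V$, this yields $O(\sqrt V\ln N)$ in general and $2\sqrt{V\ln N}$ for sufficiently small losses.

Let $\mathrm{Var}_t(i)=\sum_{s\le t}(l_{i,s}-L_{i,t}/t)^2$, and let $m(t)$ be a best expert at time $t$. Define

$$
\mathrm{Var}^\infty_T=\max_i\mathrm{Var}_T(i),\qquad \mathrm{Var}^{\max}_T=\max_{t\le T}\mathrm{Var}_t(m(t)),\qquad D_p=\sum_{t=1}^T\|\mathbf l_t-\mathbf l_{t-1}\|_p^2,
$$

where $\mathbf l_0=\mathbf 0$. Then $\mathrm{Var}^{\max}_T\le\mathrm{Var}^\infty_T\le Q^\infty_T$. For bounded losses and suitable tuning, the Variation MW algorithm of Hazan and Kale (2010) has regret $O(\sqrt{\mathrm{Var}^{\max}_T\ln N}+\ln N)$. The algorithm of Chiang et al. (2012) has regret $O(\sqrt{D_2})$.

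### 2.2 Regularized Follow the Leader

RFTL with a strongly convex regularizer $\mathcal R$ plays $\mathbf x_{t+1}=\arg\min_{\mathbf x\in\mathcal K}\{\mathbf x\cdot\mathbf L_t+\mathcal R(\mathbf x)\}$. We absorb the learning rate into $\mathcal R$. This is a concave potential algorithm (Gofer and Mansour 2016, Theorem 3). The following standard bound is proved in the Appendix.

**Lemma 1** *Let $\mathcal R$ be differentiable, and let $B(\mathbf x',\mathbf x)=\mathcal R(\mathbf x')-\mathcal R(\mathbf x)-\nabla\mathcal R(\mathbf x)\cdot(\mathbf x'-\mathbf x)$. The regret of RFTL is at most*

$$
\max_{\mathcal K}\mathcal R-\min_{\mathcal K}\mathcal R+\sum_{t=1}^T\big[(\mathbf x_t-\mathbf x_{t+1})\cdot\mathbf l_t-B(\mathbf x_{t+1},\mathbf x_t)\big].
$$

### 2.3 Miscellaneous notation

We write $\mathbf e_i$ for the standard basis vectors, $\mathbf 1_E$ for the indicator vector of a set $E$, and $\mathbf 1$ for the all-one vector. Also, $z_+=\max\{z,0\}$, and $\operatorname{diam}\mathcal K$ is the Euclidean diameter of $\mathcal K$.

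For $C,S\succeq0$, let $F(C,S)=\operatorname{tr}[(S^{1/2}CS^{1/2})^{1/2}]$, so that $W(\mathcal K,\mathcal S)=\max_{\mu,S}F(C_\mu,S)$. The first and second moments of $\mu$ range over the convex hull of the compact set $\{(\mathbf u,\mathbf u\mathbf u^\top):\mathbf u\in\mathcal K\}$. Hence the maximum is attained by a finitely supported $\mu$.

## 3 Runs and loops

We describe a loss sequence by the *path* $\mathbf y_0,\mathbf y_1,\dots$ of its cumulative losses. The loss of a stationary forecaster $g$ on a path is $\sum_q g(\mathbf y_{q-1})\cdot(\mathbf y_q-\mathbf y_{q-1})$.

A *loop* is a path that ends where it starts. A *run* is a path from the origin for which a single $\mathbf u\in\mathcal K$ minimizes the loss of every step. Each step of a run contributes a non-negative amount to the regret of any forecaster.

If we take $q$ steps of $\mathbf v$ from $\mathbf y$ and then retrace them, the loss of $g$ telescopes to

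$$
\mathbf v\cdot\big(g(\mathbf y)-g(\mathbf y+q\mathbf v)\big). \tag{1}
$$

The next lemma transfers lower bounds from stationary forecasters to all cumulative forecasters. *Padding* means inserting zero loss vectors to reach length $T$.

**Lemma 2** *Let $\tau\le P$ be positive integers with $P+2\tau\le T$, and let $\lambda=P/(P+\tau)$. For a cumulative forecaster $A$, put $\bar g=\frac1P\sum_{t=\tau+1}^{\tau+P}g_t$.*

*(i) Suppose $\bar g$ has regret $r$ on a path from the origin with at most $\tau$ steps and Euclidean length $\ell$. Then some padding of the path gives $R_{A,T}\ge\lambda r-(1-\lambda)\ell\operatorname{diam}\mathcal K$. If the path is a run, some padding gives $R_{A,T}\ge r/2$.*

*(ii) Suppose $\bar g$ has loss $r$ on a loop with at most $P$ steps. For each point of the loop, fix a run of at most $\tau$ steps that ends there. Then one of these runs, followed by a full tour of the loop and suitably padded, gives $R_{A,T}\ge r$.*

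*Proof* (i) Delay the path by a number of rounds drawn uniformly from $\{0,\dots,P+\tau-1\}$. Step $q$ falls in each of the rounds $\tau+1,\dots,\tau+P$ with probability $1/(P+\tau)$. The expected weight vector at that step is therefore $\lambda\bar g(\mathbf y_{q-1})+(1-\lambda)\mathbf x'_q$ for some $\mathbf x'_q\in\mathcal K$. If $\mathbf u$ is a best decision for the path, the expected regret is

$$
\lambda r+(1-\lambda)\sum_q(\mathbf x'_q-\mathbf u)\cdot(\mathbf y_q-\mathbf y_{q-1}).
$$

The sum is at least $-\ell\operatorname{diam}\mathcal K$. For a run it is non-negative, and $\lambda\ge1/2$.

(ii) Add zero steps so that the loop has exactly $P$ steps, and index its points modulo $P$. Draw $\theta$ uniformly modulo $P$. Use the first $\tau$ rounds for the run to $\mathbf y_\theta$, and in round $\tau+q$, for $1\le q\le P$, move from $\mathbf y_{\theta+q-1}$ to $\mathbf y_{\theta+q}$.

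Each of these $P$ rounds is a uniformly random step of the loop, so the expected loss of $A$ on the tour is $r$. The regret before the tour is non-negative, and the tour leaves the cumulative loss vector unchanged. $\square$

## 4 The exact price of a budget

We first give a lower bound for any list of directions. We then choose the directions so that the bound meets the guarantee of a quadratic regularizer.

### 4.1 Spending the budget one direction at a time

Given $\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^N$ and $\mathbf x\in\mathcal K$, let

$$
h_k(\mathbf x)=\mathbf v_k\cdot\mathbf x-\min_{\mathbf u\in\mathcal K}\mathbf v_k\cdot\mathbf u,\qquad H(\mathbf x)=\Big(\sum_{k=1}^n h_k(\mathbf x)^2\Big)^{1/2}.
$$

A forecaster that starts at $\mathbf x$ must close the gap $h_k(\mathbf x)$ when the losses point along $\mathbf v_k$. If it does so slowly, it loses on a run. If it does so quickly, it loses on a loop.

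**Lemma 3** *For all $\mathbf v_1,\dots,\mathbf v_n$ and $\delta>0$ there is $T_0$ such that for $T\ge T_0$, every cumulative forecaster has regret at least $\min_{\mathbf x\in\mathcal K}H(\mathbf x)-\delta$ on some sequence with $M_T\preceq\sum_k\mathbf v_k\mathbf v_k^\top$ and $\max_t\|\mathbf l_t\|_2\le\delta$.*

*Proof* Consider first a stationary $g$. Write $h_k=h_k(g(\mathbf 0))$ and $H=H(g(\mathbf 0))$. We may assume $H>0$. Fix an integer $w\ge\max\{n,4\}$, and put $\epsilon=w^{-2}$ and $J=w^3$. Define

$$
d_k(j)=h_k\big(g(j\epsilon\mathbf v_k)\big)\ge0,\qquad \rho=\max_k\ \epsilon\sum_{j=0}^{J-1}d_k(j)>0,\qquad \kappa_k=\frac{h_k^2}{2\rho}.
$$

Thus $\rho$ is the largest regret on a run consisting of $J$ steps of some $\epsilon\mathbf v_k$.

Call $k$ *active* if $h_k>2\rho/w$. We claim that each active $k$ has an index $j_k<J$ with $d_k(j_k)-d_k(j_k+1)\ge\epsilon\kappa_k$. Otherwise $d_k(j)\ge(h_k-j\epsilon\kappa_k)_+$ for all $j\le J$. Since $h_k/\kappa_k<w=J\epsilon$, this would give

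$$
\epsilon\sum_{j=0}^{J-1}d_k(j)>\int_0^w(h_k-s\kappa_k)_+\,ds=\frac{h_k^2}{2\kappa_k}=\rho,
$$

a contradiction.

For each active $k$ in turn, use steps $\pm\epsilon\mathbf v_k$ to do the following. Walk to $j_k\epsilon\mathbf v_k$, make $(w^4-3w^3)/2$ round trips to $(j_k+1)\epsilon\mathbf v_k$, and walk back to the origin. By (1), the round trips cost at least $(1-3/w)\kappa_k/2$ in total. The walk out and back costs at least $-\epsilon\|\mathbf v_k\|_2\operatorname{diam}\mathcal K$. After all these loops, take the run that attains $\rho$.

Each direction is used in at most $w^4=\epsilon^{-2}$ steps, so the covariation is as required. The inactive indices contribute at most $4n\rho^2/w^2$ to $H^2$. With $b=\sum_k\|\mathbf v_k\|_2\operatorname{diam}\mathcal K$, the regret is therefore at least

$$
\begin{aligned}
\rho+\Big(1-\frac3w\Big)\frac{H^2-4n\rho^2/w^2}{4\rho}-\epsilon b
&\ge\Big(1-\frac3w\Big)\Big(\rho+\frac{H^2}{4\rho}\Big)-\epsilon b\\
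&\ge\Big(1-\frac3w\Big)H-\epsilon b,
\end{aligned}
$$

where the first inequality uses $n\le w$. Choose $w$, independently of $g$, so that this is at least $\min_{\mathbf x}H(\mathbf x)-\delta/2$ and all steps have norm at most $\delta$.

For a cumulative forecaster, let $\tau=nw^4$ and $P=T-2\tau$, and apply the construction to $\bar g$. The path has at most $\tau$ steps and length at most $w^2\sum_k\|\mathbf v_k\|_2$. Neither bound depends on $T$ or on the forecaster. Since $\lambda\to1$ as $T\to\infty$, Lemma 2(i) completes the proof. $\square$

**Lemma 4** *For every $\mathcal K$ and $\mathcal S$ there are $S\in\mathcal S$ and $\mathbf v_1,\dots,\mathbf v_n$ such that $\sum_k\mathbf v_k\mathbf v_k^\top\preceq S$ and $H(\mathbf x)\ge W(\mathcal K,\mathcal S)$ for all $\mathbf x\in\mathcal K$.*

*Proof* Let $\mu$ and $S$ attain $W$, where $\mu$ puts mass $p_k$ on $\mathbf u_k$ for $k=1,\dots,n$. Let $\bar{\mathbf u}$ and $C$ be its mean and covariance. Put

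$$
G=S^{1/2}CS^{1/2},\qquad Z=S^{1/2}(G^{1/2})^{\dagger}S^{1/2},\qquad \mathbf v_k=\sqrt{p_k}\,Z(\bar{\mathbf u}-\mathbf u_k),
$$

where $\dagger$ denotes the pseudoinverse. If $\Pi$ is the orthogonal projection onto the range of $G$, then

$$
\sum_k\mathbf v_k\mathbf v_k^\top=ZCZ=S^{1/2}\Pi S^{1/2}\preceq S.
$$

By the Cauchy–Schwarz inequality and $\sum_kp_k(\bar{\mathbf u}-\mathbf u_k)=\mathbf 0$,

$$
H(\mathbf x)\ge\sum_k\sqrt{p_k}\,h_k(\mathbf x)\ge\sum_kp_k(\bar{\mathbf u}-\mathbf u_k)^\top Z(\mathbf x-\mathbf u_k)=\operatorname{tr}(ZC)=\operatorname{tr}G^{1/2}=W. \qquad\square
$$

### 4.2 Quadratic regularizers are optimal

We can now prove the main result.

**Theorem 1** *Let $\mathcal S$ be a budget, let $W=W(\mathcal K,\mathcal S)$, and let $\delta>0$.*

*(i) For all sufficiently large $T$, every cumulative forecaster has regret at least $W-\delta$ on some admissible sequence with $\max_t\|\mathbf l_t\|_2\le\delta$.*

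*(ii) For some $\Gamma\succ0$ and $\mathbf c\in\mathbb R^N$, RFTL with $\mathcal R(\mathbf x)=\frac12(\mathbf x-\mathbf c)^\top\Gamma^{-1}(\mathbf x-\mathbf c)$ has regret at most $W+\delta$ on every admissible sequence of any length.*

*Proof* Part (i) follows from Lemmas 3 and 4.

For (ii), each summand in Lemma 1 is at most $\frac12\mathbf l_t^\top\Gamma\mathbf l_t$. The regret on admissible sequences is thus at most $\max_{\mu,S}f(\Gamma,\mathbf c;\mu,S)$, where

$$
f(\Gamma,\mathbf c;\mu,S)=\tfrac12\,\mathbb E_{\mathbf u\sim\mu}\big[(\mathbf u-\mathbf c)^\top\Gamma^{-1}(\mathbf u-\mathbf c)\big]+\tfrac12\operatorname{tr}(\Gamma S).
$$

The function $f$ is continuous and jointly convex in $(\Gamma,\mathbf c)$ (Boyd and Vandenberghe 2004, Sect. 3.1.7). It is affine in $S$ and the first two moments of $\mu$, which together range over a compact convex set. By the minimax theorem of Sion (1958), $\inf_{\Gamma,\mathbf c}$ and $\max_{\mu,S}$ may be exchanged. It remains to show that $\inf_{\Gamma,\mathbf c}f\le F(C_\mu,S)$ for fixed $\mu$ and $S$.

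Let $\mathbf c$ be the mean of $\mu$. For $\gamma>0$, put $\tilde C=C_\mu+\gamma I$, $\tilde S=S+\gamma I$, and

$$
G=\tilde S^{1/2}\tilde C\tilde S^{1/2},\qquad \Gamma=\tilde S^{-1/2}G^{1/2}\tilde S^{-1/2}.
$$

Then $\operatorname{tr}(\Gamma^{-1}\tilde C)=\operatorname{tr}(\Gamma\tilde S)=\operatorname{tr}G^{1/2}$, so $f\le F(\tilde C,\tilde S)$. Let $\gamma\to0$. $\square$

### 4.3 Application to specific decision sets

A natural budget limits the quadratic variation of every fixed decision. Let

$$
\mathcal S_V=\{S\succeq0:\ \mathbf u^\top S\mathbf u\le V\text{ for all }\mathbf u\in\mathcal K\}.
$$

For $\mathcal K=\Delta_N$, admissibility then means $Q_T^\infty\le V$.

**Corollary 1** *(i) If $\mathcal K=\Delta_N$, then $W(\mathcal K,\mathcal S_V)=\sqrt{(N-1)V}$.*

*(ii) If $\mathcal K=-\mathcal K$ has non-empty interior, then $W(\mathcal K,\mathcal S_V)=\sqrt{NV}$.*

*Proof* In both cases $\operatorname{tr}(C_\mu S)\le\mathbb E_\mu[\mathbf u^\top S\mathbf u]\le V$. By the Cauchy–Schwarz inequality, $F(C_\mu,S)\le\sqrt{V\operatorname{rank}C_\mu}$, which gives both upper bounds.

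For equality in (i), let $\mu$ be uniform on the vertices, and let $\Pi=I-\mathbf 1\mathbf 1^\top/N$. Then $C_\mu=\Pi/N$, and we take $S=\frac{NV}{N-1}\Pi$.

For (ii), the theorem of Kiefer and Wolfowitz (1960) gives a distribution $\mu$ on $\mathcal K$ such that $C=\mathbb E_\mu[\mathbf u\mathbf u^\top]$ is invertible and $\mathbf u^\top C^{-1}\mathbf u\le N$ on $\mathcal K$. After symmetrizing $\mu$ we have $C_\mu=C$, and we take $S=(V/N)C^{-1}$. $\square$

The value in (ii) does not depend on the shape of $\mathcal K$. This parallels the fact that the identity on every $N$-dimensional normed space has 2-summing norm $\sqrt N$ (Garling and Gordon 1971).

## 5 The best expert setting with a finite horizon

Throughout this section $\mathcal K=\Delta_N$, and the only constraint on the losses is $Q_T^\infty\le V$. Let

$$
\Lambda=\ln\big(e+N/\sqrt T\big),\qquad \psi(N,T)=\min\big\{N,\ \sqrt T\,\Lambda^{3/2},\ T\big\}.
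$$

### 5.1 Touring a tree of experts

Returning to the origin after each direction takes too long when the horizon is short. We instead arrange the experts in a binary tree and tour a subtree. The many lower edges are crossed quickly, which produces regret. The few upper edges are crossed slowly, which keeps the variation of each expert independent of the depth.

**Lemma 5** *Let $h,k\ge1$ be integers and $n=2^h$. Suppose $n2^k\le N$, $k^2\le n$ and $T\ge440n^2/k$. Then every cumulative forecaster has regret at least $\sqrt{nkV}/56$ on some sequence with $Q^\infty_T\le V$.*

*Proof* Let $m=\lceil n/k\rceil\le2n/k$. We will force regret $k/32$ with $Q_T^\infty\le3/m\le3k/n$. Rescaling by $\sqrt{Vn/(3k)}$ then proves the lemma. We use Lemma 2 with $\tau=10nm$ and $P=200nm$, which satisfy $P+2\tau\le T$.

Identify $2^{h+k}$ experts with the leaves of a complete binary tree of depth $h+k$. The other experts always have zero loss. For a non-root node $a$, let $E_a$ be the set of leaves in its subtree. The edge into $a$ is represented by the cumulative losses

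$$
\mathbf y(a,r)=-\sum_{b}\mathbf 1_{E_b}-r\mathbf 1_{E_a},\qquad 0\le r\le1,
$$

where $b$ ranges over the proper non-root ancestors of $a$.

Let $d(a,r)$ be the weight that $\bar g(\mathbf y(a,r))$ puts outside $E_a$, and let $d_j(r)$ be its average over the nodes of depth $j$. Sibling edges start at the same point and have disjoint leaf sets, so $d_j(0)\ge1/2$.

*The runs.* Let $w=2(h+k)m$. The *descent* to $\mathbf y(a,r)$ follows the tree from the root and crosses each full or partial edge in $w$ equal steps. It is a run, because any expert in $E_a$ is best in every step. It adds at most $(h+k)/w=1/(2m)$ to the quadratic variation of each expert. Since $h^2\le9n/8$ and $k^2\le n$, it has at most $2(h+k)^2m\le\tau$ steps.

Averaged over the leaves $a$, the regret of $\bar g$ on the descent to $\mathbf y(a,1)$ is

$$
\frac1w\sum_{j=1}^{h+k}\sum_{i=0}^{w-1}d_j(i/w).
$$

If $d_j(i/w)>1/4$ whenever $j>h$ and $w/2\le i<w$, this is at least $k/8$, and Lemma 2(i) finishes the proof. We may therefore fix $j>h$ and $r\in[1/2,1]$ with $d_j(r)\le1/4$.

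*The loop.* Each node of depth $j-h$ has $n$ descendants of depth $j$. Since $d_j(0)-d_j(r)\ge1/4$, there is such a node $b$ whose descendants $a$ of depth $j$ satisfy

$$
\sum_a\big(d(a,0)-d(a,r)\big)\ge n/4 .
$$

Starting at $\mathbf y(b,1)$, make a depth-first tour of the subtree of $b$, down to depth $j$. Follow each edge of depth $j$ only as far as $\mathbf y(a,r)$, using $m$ equal steps each way. For $1\le i<h$, cross each of the $n2^{-i}$ edges of depth $j-i$ in $16i^2m$ equal steps each way.

The number of steps is at most $2nm+32nm\sum_{i\ge1}i^22^{-i}=194nm\le P$. Applying (1) to each edge, the loss of $\bar g$ is at least

$$
\frac rm\cdot\frac n4-\sum_{i\ge1}\frac{n2^{-i}}{16i^2m}\ge\frac n{8m}-\frac n{16m}\ge\frac k{32}.
$$

Lemma 2(ii), with descents as the runs, gives a sequence with regret at least $k/32$. Each expert lies below at most one edge of each depth, so this sequence has

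$$
Q_T^\infty\le\frac1{2m}+\frac2m+\sum_{i\ge1}\frac2{16i^2m}<\frac3m. \qquad\square
$$

### 5.2 A matching regularizer

For entropic regularizers, the second order cost is governed by the sum over experts of their largest weights. A short horizon limits how many experts can take turns holding a large weight.

**Lemma 6** *Let $N\ge\sqrt T$, $\beta=\sqrt T/N$ and $\eta=(\Lambda/T)^{1/4}/\sqrt V$. If $Q_T^\infty\le V$, then RFTL with*

$$
\mathcal R(\mathbf x)=\frac1\eta\sum_{i=1}^N(x_i+\beta)\ln(1+x_i/\beta)
$$

*has regret at most $14\sqrt V\,T^{1/4}\Lambda^{3/4}$.*

*Proof* Each summand of $\mathcal R$ is convex and non-negative on $[0,1]$, and vanishes at $0$. Hence $0\le\mathcal R\le(1+\beta)\ln(1+1/\beta)/\eta\le2\Lambda/\eta$ on $\Delta_N$.

Let $y_i=\beta+\max_{t\le T+1}x_{i,t}$. The Hessian of $\mathcal R$ is diagonal with entries $1/(\eta(x_i+\beta))$, so

$$
B(\mathbf x_{t+1},\mathbf x_t)\ge\sum_i\frac{(x_{i,t+1}-x_{i,t})^2}{2\eta y_i}.
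$$

The $t$th summand in Lemma 1 is therefore at most $\frac\eta2\sum_iy_il_{i,t}^2$, and the regret is at most

$$
\frac{2\Lambda}\eta+\frac{\eta V}2\sum_iy_i. \tag{2}
$$

By the optimality conditions, the weights at cumulative loss $\mathbf L$ satisfy

$$
x_i+\beta=\beta\exp\big(\eta(\nu(\mathbf L)-L_i)_+\big),
$$

where $\nu(\mathbf L)$ is the unique number that makes the weights sum to $1$. The function $\nu$ is non-decreasing in each coordinate, and $\nu(\mathbf L+c\mathbf 1)=\nu(\mathbf L)+c$. It is thus 1-Lipschitz in $\|\cdot\|_\infty$. Changing $\mathbf L$ by at most $1/\eta$ in that norm changes each $x_i+\beta$ by a factor of at most $e^2$.

Let $b=\lfloor1/(\eta^2V)\rfloor+1$, and call the multiples of $b$ in $[0,T]$ *checkpoints*. There are at most $1+T\eta^2V=1+\sqrt{T\Lambda}$ of them. If $c$ is the last checkpoint not exceeding $t$, the Cauchy–Schwarz inequality gives $\|\mathbf L_t-\mathbf L_c\|_\infty\le\sqrt{(b-1)V}\le1/\eta$. Hence $y_i\le e^2(\beta+\sum_cx_{i,c+1})$, where the sum is over checkpoints. Summing over $i$,

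$$
\sum_iy_i\le e^2\big(\sqrt T+1+\sqrt{T\Lambda}\big)\le3e^2\sqrt{T\Lambda}.
$$

Substituting in (2) gives $(2+3e^2/2)\sqrt V\,T^{1/4}\Lambda^{3/4}$. $\square$

**Theorem 2** *There is a universal constant $c>0$ such that the following hold for all $N\ge2$, $T\ge1$ and $V>0$.*

*(i) Every cumulative forecaster has regret at least $c\sqrt{\psi(N,T)V}$ on some sequence with $Q_T^\infty\le V$.*

*(ii) Some concave potential algorithm has regret at most $14\sqrt{\psi(N,T)V}$ on every such sequence.*

*Proof* (i) A single loss vector $-\sqrt V\mathbf e_i$, where expert $i$ has initial weight at most $1/2$, forces regret $\sqrt V/2$. This settles the cases $N<64$ and $T<4096$, in which $\psi<4096$. In the other cases we apply Lemma 5.

If $N\le\sqrt T$, take $k=1$ and let $n$ be the largest power of two not exceeding $N/32$. The conditions of the lemma hold, and $nk\ge N/64$.

If $N>\sqrt T$, take $k=\lfloor\min\{\Lambda,T^{1/3}/16\}\rfloor\ge1$, and let $n\ge2$ be the largest power of two not exceeding $\sqrt{Tk}/32$. Then $440n^2/k\le T$ and $n\ge\sqrt{Tk}/64\ge k^2$. Since $\sqrt k\,2^k\le e^k\le e+N/\sqrt T$, we also have $n2^k\le(e\sqrt T+N)/32\le N$. Finally,

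$$
nk\ge\sqrt T\,k^{3/2}/64=\Omega\big(\min\{\sqrt T\Lambda^{3/2},T\}\big).
$$

(ii) By Lemma 1, the regularizer $\frac12\sqrt{NV}\,\|\mathbf x\|_2^2$ has regret at most $\sqrt{NV}$. Constant weights, which come from a linear potential, have regret at most $2\|\mathbf L_T\|_\infty\le2\sqrt{TV}$. The middle term of $\psi$ can be smaller than $N$ only if $N>\sqrt T$, and then Lemma 6 applies. $\square$

## 6 Beyond quadratic variation

We now return to the question of Gofer and Mansour. Adding $1/2$ to every expert's loss in every round changes neither the variances nor the regret of given weights. A cumulative forecaster for the shifted losses is also one for the original losses, through the maps $g_t(\,\cdot+\frac{t-1}2\mathbf 1)$. Theorems 1 and 2 and Corollary 1 therefore imply the following.

**Corollary 2** *Consider $N$ experts with losses in $[0,1]$.*

*(i) For all $V,\delta>0$ and sufficiently large $T$, every cumulative forecaster has regret at least $\sqrt{(N-1)V}-\delta$ on some sequence with $\mathrm{Var}_T^\infty\le V$.*

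*(ii) If $N\ge\sqrt T$, every cumulative forecaster has regret $\Omega(T^{1/4})$ on some sequence with $\mathrm{Var}^\infty_T\le1/4$.*

Thus even the weaker form of the Variation MW bound, with $\mathrm{Var}_T^\infty$ in place of $\mathrm{Var}_T^{\max}$, is unattainable. For $\mathrm{Var}_T^{\max}$ itself, and for the deviation, two experts suffice. On the sequences below, the algorithms of Hazan and Kale and of Chiang et al., respectively, have $O(1)$ regret.

**Theorem 3** *Let $\mathcal K=\Delta_2$ and $T\ge64$. For every cumulative forecaster $A$ there are two sequences with losses in $[-1/2,1/2]$ such that*

*(i) on the first, $\mathrm{Var}_T^{\max}\le1$ and $R_{A,T}\ge\sqrt T/128$;*

*(ii) on the second, $D_p\le1$ for every $p\ge1$ and $R_{A,T}\ge10^{-5}\sqrt T$.*

*Proof* (i) Let $\epsilon=1/\sqrt T$, $J=\lceil\sqrt T\rceil$ and $\tau=J+1$. Let $P$ be the largest even integer not exceeding $T-2\tau$, so that $P\ge T/2\ge\tau$. We apply Lemma 2, writing $\bar g_i$ for the weight that $\bar g$ gives expert $i$.

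Suppose $\bar g_i(\epsilon\mathbf e_i)<1/4$ for both $i$. Alternating between $\epsilon\mathbf e_1$ and $\epsilon\mathbf e_2$ costs $\bar g$ at least $\epsilon/2$ per step, and each point is reached by a one-step run. We obtain regret at least $P\epsilon/2\ge\sqrt T/4$ with $Q_T^\infty\le1$.

Otherwise, say $\bar g_2(\epsilon\mathbf e_2)\ge1/4$. Let $\mathbf b_j=(\epsilon+j/2)\mathbf e_2$ for $0\le j\le J$. If $\bar g_2(\mathbf b_j)\ge1/8$ for all $j$, then $\bar g$ has regret at least $J/16$ on the run $\mathbf 0,\mathbf b_0,\dots,\mathbf b_J$, and we obtain regret at least $\sqrt T/32$.

If not, then $\bar g_2(\mathbf b_j)-\bar g_2(\mathbf b_{j+1})\ge1/(8J)$ for some $j<J$. Alternating between these two points for $P$ steps costs at least $P/(32J)\ge\sqrt T/128$, and both are reached by prefixes of the same run.

In the last two cases, expert 1 always has zero loss and is the unique leader from the first non-zero loss onward. Hence $\mathrm{Var}_T^{\max}=0$.

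(ii) Let $\tau=\lfloor\sqrt T/4\rfloor\ge2$ and $\omega=2\pi/\tau\le12\pi/\sqrt T$. We use sequences with $\mathbf L_t=(-s_t,0)$ of two kinds, indexed by a real $\theta\ge0$:

$$
\text{ramps: }\ s_t=\pm(t-\theta)_+/\tau,\qquad\text{waves: }\ s_t=\sin\big(\omega(t-\theta)_+\big).
$$

All steps have magnitude at most $\omega$. All second differences of $s_t$ have magnitude at most $\omega^2$, except for at most two, which are at most $2\omega$. So $D_p\le8\omega^2+T\omega^4\le1430^2/T$. Since we may rescale by $\sqrt T/1430$, it suffices to find a ramp or a wave with regret at least $1/64$.

Let $q_t(s)$ be the weight that $g_t$ gives the trailing expert at $(-s,0)$, for $s\ne0$. Let $\bar q$ be its average over $t=\tau+1,\dots,T$.

Take a ramp with $\theta$ uniform on $[0,T]$. For $t>\tau$, the variable $|s_{t-1}|$ has density $\tau/T$ on $(0,1)$, and there the next step has magnitude $1/\tau$. A ramp is a run, so its expected regret is at least $\frac{T-\tau}T\int_0^1\bar q(\pm s)\,ds$. If no ramp has regret at least $1/64$, it follows that $\int_{-1}^1\bar q\le1/16$.

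Now take a wave with $\theta$ uniform on $[0,\tau]$. For $t>\tau$, the phase $\varphi=\omega(t-1-\theta)$ is uniform modulo $2\pi$, and

$$
s_t-s_{t-1}=-(1-\cos\omega)\sin\varphi+\sin\omega\cos\varphi .
$$

Given $s=s_{t-1}=\sin\varphi$, the last term has mean zero. The product of $s$ and the weight of expert 1 is $s_+-|s|q_t(s)$. The expected loss in round $t$ is thus $(1-\cos\omega)\,\mathbb E[s_+-|s|q_t(s)]$.

We have $\mathbb E[s_+]=1/\pi$. Splitting the following integral according to whether $\sqrt{1-s^2}<1/4$ gives

$$
\mathbb E\big[|s|\bar q(s)\big]=\frac1\pi\int_{-1}^1\frac{|s|\,\bar q(s)}{\sqrt{1-s^2}}\,ds\le\frac1\pi\Big(\frac12+\frac4{16}\Big)=\frac3{4\pi}.
$$

Since $1-\cos\omega\ge8/\tau^2$, the expected loss after round $\tau$ is at least

$$
\frac T2\cdot\frac8{\tau^2}\cdot\frac1{4\pi}\ge\frac{16}\pi>5.
$$

The first $\tau$ rounds cover at most one period, so the loss in them is at least $-4$. The best expert has non-positive cumulative loss. Hence some wave has regret greater than $1$. $\square$

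Both bounds have the optimal order, since RWM has $O(\sqrt T)$ regret on all bounded sequences.

## 7 Extensions and scope

### 7.1 Variable learning rates

A learning rate that depends on the history gives the forecaster information beyond $t$ and $\mathbf L_{t-1}$. Call $A$ a *variable rate potential algorithm* if

$$
\mathbf x_t=\nabla\Phi(\eta_t\mathbf L_{t-1}),
$$

where $\Phi$ is concave and differentiable with gradients in $\mathcal K$, each $\eta_t>0$ is an arbitrary function of $\mathbf l_1,\dots,\mathbf l_{t-1}$, and $\eta_1\ge\eta_2\ge\cdots$ on every sequence. Examples include the self-tuning versions of RWM in Auer et al. (2002) and Cesa-Bianchi et al. (2007).

Such an algorithm can gain on a loop by lowering its rate before the return. We turn back early enough that a final run recovers twice that gain.

**Lemma 7** *Let $A$ be a variable rate potential algorithm. Given $\mathbf v_1,\dots,\mathbf v_n$, write $h_k=h_k(\mathbf x_1)$ and $H=H(\mathbf x_1)$, and suppose that every $h_k$ is positive. If $T\ge\sum_k(8H^2/h_k^2+3)$, then $R_{A,T}\ge H/\sqrt{128}$ on some sequence with $M_T\preceq\sum_k\mathbf v_k\mathbf v_k^\top$.*

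*Proof* Put $\rho=H/\sqrt{128}$ and $\epsilon_k=h_k/(32\rho)$, so that $\sum_k\epsilon_kh_k/4=\rho$. The adversary stops as soon as the regret reaches $\rho$, and pads with zeros. To define the construction we freeze the learning rate after round $T$. We will see that those rounds are never needed.

Let $\sigma_t=1/\eta_t$, and call its value for the coming round the *current scale*. For $z\ge0$ define

$$
d_k(z)=h_k\big(\nabla\Phi(z\mathbf v_k)\big),\qquad f_k(z)=\big(d_k(z)-h_k/2\big)_+,\qquad a_k=\int_0^\infty f_k(z)\,dz,
$$

and let $a=\max_ka_k\le\infty$. By concavity, $d_k$ and $f_k$ are non-increasing. Also $d_k\le h_k$, so $d_k\ge2f_k$. A step of $\pm b\mathbf v_k$ from $s\mathbf v_k$ that stays on the ray $\{z\mathbf v_k:z\ge0\}$ changes the regret by $\pm b\,d_k(s/\sigma_t)$. We call $b$ the length of the step.

*Outward walks.* Suppose the cumulative loss is at the origin and the current scale is $\sigma$. The function

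$$
Y(u)=uf_k(0)+\epsilon_k\sum_{j\ge0}f_k\big((u+j\epsilon_k)/\sigma\big)
$$

has average $\epsilon_kh_k/4+\sigma a_k$ over $u\in(0,\epsilon_k]$. Choose $u$ for which it is at least this large. An *outward walk* on ray $k$ takes one step of length $u$ and then steps of length $\epsilon_k$. It halts at the first position $s\mathbf v_k$ with $f_k(s/\sigma_t)=0$, where $\sigma_t$ is the scale current at that point.

Before it halts, $d_k=h_k/2+f_k$ at every step. The scale never decreases, so if the walk halts at $s\mathbf v_k$, then $f_k(s/\sigma)=0$ as well. For the same reason, the sum of $b\,f_k$ over its steps is then at least $Y(u)$.

A *round trip* is an outward walk followed by the same steps in reverse. Let $\sigma'$ be the current scale after it. On the return we use $d_k\le h_k/2+f_k$. The terms $h_k/2$ cancel those of the outward walk. The other terms are bounded by a right Riemann sum of the non-increasing function $f_k(\cdot/\sigma')$, and hence by $\sigma'a_k$. If $a<\infty$, a round trip therefore adds at least

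$$
\epsilon_kh_k/4-(\sigma'-\sigma)a \tag{3}
$$

to the regret.

*The strategy.* Make round trips on rays $1,2,\dots$, starting a new one as long as a ray remains and the current scale satisfies $\sigma a<\rho$. Then make a final outward walk on a ray with $a_k=a$.

An outward walk that never halts drives the regret to $\rho$. This covers $a=\infty$, since the final walk then starts at once and its $f_k$ is positive everywhere.

Otherwise, (3) shows that after $j$ round trips the regret is at least $\sum_{k\le j}\epsilon_kh_k/4-\sigma a$, where $\sigma$ is the current scale. Since $d_k\ge2f_k$, the final walk adds at least $2\sigma a$ by the time it halts. The regret is then at least $\sum_{k\le j}\epsilon_kh_k/4+\sigma a$. This is at least $\rho$, because either $j=n$ or $\sigma a\ge\rho$.

*The cost.* An outward walk adds at least $h_k/2$ to the regret per unit of length. If it starts with regret $r$, its length is at most $2(\rho-r)/h_k+\epsilon_k$. Note that $\epsilon_k\le4\rho/h_k$.

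A round trip starts with $r\ge-\rho$, so its outward length $s$ is at most $8\rho/h_k$. It changes the regret by at least $sh_k/2-sh_k\ge-4\rho$. The final walk thus starts with $r\ge-5\rho$ and has length at most $16\rho/h_k$.

The total distance on ray $k$ is at most $32\rho/h_k=1/\epsilon_k$, so the squared step lengths on that ray sum to at most $1$. All but at most three of these steps have length $\epsilon_k$. Their number is therefore at most $\epsilon_k^{-2}+3=8H^2/h_k^2+3$. $\square$

**Theorem 4** *(i) For every $\mathcal K$ and $\mathcal S$ and all sufficiently large $T$, every variable rate potential algorithm has regret at least $W(\mathcal K,\mathcal S)/12$ on some admissible sequence.*

*(ii) In the best expert setting, for all $N\ge2$, $T\ge1$ and $V>0$, every such algorithm has regret $\Omega(\sqrt V\min\{\sqrt N,T^{1/4}\})$ on some sequence with $Q_T^\infty\le V$.*

*Proof* (i) Assume $W>0$. Take the $n$ vectors of Lemma 4, and discard those with $h_k^2<H^2/(10n)$. The remaining $h_k^2$ sum to at least $0.9W^2$. For $T\ge83n^2$, Lemma 7 gives regret at least $\sqrt{0.9/128}\,W\ge W/12$.

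(ii) For $T<35$, use the one-round bound from the proof of Theorem 2. Otherwise let $n=\min\{N-1,\lfloor\sqrt{T/35}\rfloor\}$. Choose $n$ experts with initial weight at most $1/2$, and use the vectors $-\sqrt V\mathbf e_i$ for these experts. Then $\sqrt V/2\le h_k\le\sqrt V$, so Lemma 7 needs at most $35n^2$ rounds. It gives regret at least $\sqrt{nV}/23$. $\square$

### 7.2 The scope of the results

Theorem 1 is exact in the limit where the budget is fixed and the horizon grows. For shorter horizons a non-quadratic regularizer can have regret far below $W$, as Lemma 6 shows. The upper bounds in Theorems 1 and 2 concern uncentered variation, and for $\mathrm{Var}_T^\infty$ we have claimed only lower bounds.

Theorem 4 allows one non-increasing learning rate. It does not cover restarts, separate rates for different coordinates, or predictions of the next loss. We do not know whether a variable rate can remove the factor $\Lambda^{3/4}$ in Theorem 2.

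## Appendix: Missing proof

*Proof of Lemma 1* Let $\Phi(\mathbf L)=\min_{\mathbf x\in\mathcal K}\{\mathbf x\cdot\mathbf L+\mathcal R(\mathbf x)\}$. First order optimality of $\mathbf x_t$ gives

$$
\mathbf x_{t+1}\cdot\mathbf L_{t-1}+\mathcal R(\mathbf x_{t+1})\ge\Phi(\mathbf L_{t-1})+B(\mathbf x_{t+1},\mathbf x_t).
$$

Hence $\mathbf x_{t+1}\cdot\mathbf l_t+B(\mathbf x_{t+1},\mathbf x_t)\le\Phi(\mathbf L_t)-\Phi(\mathbf L_{t-1})$. Sum over $t$, and use $\Phi(\mathbf 0)=\min_{\mathcal K}\mathcal R$ and $\Phi(\mathbf L_T)\le\min_{\mathbf u\in\mathcal K}\mathbf u\cdot\mathbf L_T+\max_{\mathcal K}\mathcal R$. $\square$
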